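# Averaging Tensor Haar Expansions of Smooth Kernels: The Optimal Exponent for Three or More Trees and an Obstruction for Two

Claude

*Autonomous unpublished manuscript*

**Abstract** Coifman and Gavish compress a data matrix in a tensor Haar-like basis. To suppress artifacts, they propose to build $r$ partition trees on each axis and average the resulting approximations. We ask how much this averaging can improve the rate of compression. Consider a kernel on a product of cubes, the largest of dimension $k$. Assume that it has continuous mixed derivatives up to order two in each axis and is nondegenerate along the largest cube. One tree per axis gives error $m^{-1/k}$ with $m$ coefficients, up to logarithms. We show that for every fixed $r\ge3$ the best $L_q$ error ($1\le q<\infty$), over all trees of bounded branching and all shrinkage rules, is $m^{-\frac{2r}{(r+1)k}+o(1)}$. The main step is to construct $r$ balanced trees whose first order errors cancel at many scales simultaneously. For $r=2$ the formula would predict the exponent $4/3$ on the unit square. We prove that linear truncations of the kind that are optimal for $r\ge 3$ then have worst case $L_2$ error at least $c\,m^{-37/28}$.

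**Key words:** Tensor Haar basis, Partition trees, Spin cycling, Hyperbolic cross, Potential operators, Multiple descriptions

## 1 Introduction

> A threefold cord is not quickly broken. – Ecclesiastes 4:12

Haar functions require nothing more than a hierarchy of partitions, which makes them available on almost any data set. The price is a low order of approximation. Strömberg [13] showed that in tensor products this order survives, up to logarithms, when the number of axes grows. Coifman and Gavish [4] carried the principle to Haar-like bases on partition trees, and the theory was developed further in [7, 1]. For a smooth kernel on point clouds of dimension at most $k$, it gives error about $m^{-1/k}$ with $m$ coefficients.

In [4, §7.1], following the cycle spinning of Coifman and Donoho [3], a refinement is proposed. One builds $r$ row trees and $r$ column trees, processes the matrix in each of the $r^2$ tensor bases, and averages. Marshall [9] gives numerical evidence that such averaging removes artifacts. For models of independent random partitions, Arlot and Genuer [2] showed that an infinite average has a better order of approximation than a single partition, while an average of a fixed number improves only the constant.

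We keep $r$ fixed and allow the trees to be chosen together. Two questions arise:

1. What is the best exponent that any choice of trees and coefficients can give?
2. Tensor compression uses every scale of every tree. Can the errors of $r$ *nested* families of partitions cancel at all these scales at once?

At a single scale there is a useful precedent. In multiple description coding [12, 14, 11], several quantizers are made individually inaccurate so that they become jointly very accurate. Lemma 1 below is a counting form of that trade-off, and it leads quickly to the upper limit $\frac{2r}{(r+1)k}$ on the exponent.

Most of this paper concerns the second question, which is one of successive refinement in the spirit of [6]. A Haar expansion leaves no freedom in decoding: each folder must report its own mean, and each finer folder inherits all the information in the coarser ones. We show that these constraints cost nothing in the exponent when $r\ge3$, and that they prevent the limit from being attained at all scales when $r=2$. We know of no earlier result of either kind.

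Several devices are borrowed. Errors of opposite sign in different descriptions appear in Ozarow's scheme [12]. Dealing digits out to several tables is the idea of multipartite table methods [5]. Our use of Poisson summation follows the smoothing of lattices in [10], and Lemma 6 counts four-cycles in the tradition of [8].

### 1.1 Outline

In §2 we define the approximations. In §3 we prove the lower bound for nondegenerate kernels (Theorem 1). In §4 we show that for smooth kernels and $r\ge3$ its exponent is attained up to an arbitrarily small loss (Theorem 2). The proof rests on a one-dimensional construction, given in §5. In §6 we prove that Theorem 2 is false for $r=2$ (Theorem 3).

### 1.2 An example

The potential operator of [4, §§3, 8] is the Coulomb interaction $1/\|x-y\|$ between a helix and a flat sheet. Take the two to be disjoint and parametrize them by $[0,1]$ and $[0,1]^2$. The kernel is then smooth and $k=2$.

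It is also nondegenerate along the sheet in the sense of Definition 3. Its derivative in a direction $e$ tangent to the sheet is $e\cdot(x-y)/\|x-y\|^3$. This cannot vanish for all $x$, because a helix lies in no plane.

Thus one tree per axis needs at least $c\,\varepsilon^{-2}$ coefficients for accuracy $\varepsilon$ in $L_1$ or $L_2$. With $r\ge3$ trees per axis the optimal number is
$$\varepsilon^{-1-\frac1r+o(1)} .$$
No number of trees brings it below $c\,\varepsilon^{-1}$.

## 2 Spin cycling over partition trees

### 2.1 Trees and Haar-like systems

We work in the Euclidean setting. The axes are cubes $X[\alpha]=[0,1]^{k_\alpha}$, $\alpha=1,\dots,d$, with Lebesgue measure $|\cdot|$, and $k=\max_\alpha k_\alpha$. A *kernel* is a function $M$ on $X[1]\times\dots\times X[d]$.

For a finite measurable partition $\mathscr P$, let $V(\mathscr P)$ be the space of functions constant on its cells. Let $E_{\mathscr P}$ be the orthogonal projection onto this space. We write $\mathscr P\prec\mathscr P'$ when $\mathscr P'$ refines $\mathscr P$.

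A *partition tree* is a finite rooted tree of sets of positive measure, called folders. The root is the whole cube, and each folder that is not a leaf is the disjoint union of its subfolders. The tree has *branching* at most $B$ if no folder has more than $B$ subfolders. It is *balanced binary* if every split is into two parts, each with between $1/3$ and $2/3$ of the measure.

A *Haar-like system* consists of the constant $1$ and, for every folder that is split, an orthonormal basis of the mean zero functions supported on it and constant on its subfolders. A *cut* is a partition of the cube into folders. For a cut $\mathscr P$, the space $V(\mathscr P)$ is spanned by part of the Haar-like system.

### 2.2 Averaged approximations

Choose $r$ trees on each axis. Each $\mathbf i\in\{1,\dots,r\}^d$ selects one tree per axis, and hence a tensor Haar-like system $\Psi^{\mathbf i}$.

**Definition 1.** A *spin-cycled approximation* of $M$ is a function
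$$\widetilde M=r^{-d}\sum_{\mathbf i}\sum_{\psi\in\Psi^{\mathbf i}}\lambda_{\mathbf i,\psi}\langle M,\psi\rangle\psi,\qquad 0\le\lambda_{\mathbf i,\psi}\le1 .$$
Its *size* is the total number of nonzero $\lambda_{\mathbf i,\psi}$.

The trees and the multipliers may depend on $M$. The definition covers truncation by support volume, hard and soft thresholding, and their combinations.

**Definition 2.** In tree $i$ of axis $\alpha$, fix cuts $\{X[\alpha]\}=\mathscr P^{\alpha,i}_0\prec\dots\prec\mathscr P^{\alpha,i}_S$. Fix also a nonempty set $D\subset\{0,\dots,S\}^d$. The corresponding *block truncation* is the average over $\mathbf i$ of the orthogonal projections onto
$$\sum_{\mathbf s\in D}\ \bigotimes_{\alpha=1}^d V\big(\mathscr P^{\alpha,i_\alpha}_{s_\alpha}\big).$$

This is a linear spin-cycled approximation with multipliers $0$ and $1$. The usual hyperbolic cross is an example.

**Definition 3.** The kernel $M$ is *nondegenerate* along an axis if that axis contains a cube $U$ on which, for some $c_0>0$,
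$$\|M(x,\cdot)-M(x',\cdot)\|_{1}\ge c_0|x-x'|\qquad(x,x'\in U).$$
Here the dot stands for the remaining axes.

For a $C^1$ kernel this holds as soon as the partial derivatives $\partial_{x_j}M(x,\cdot)$ are linearly independent at one interior point $x$.

## 3 A lower bound for all trees and all shrinkage rules

**Theorem 1.** *Let $M$ be bounded and nondegenerate along an axis of dimension $k$. Every spin-cycled approximation of size $m\ge1$, built from $r$ trees per axis of branching at most $B$, satisfies*
$$\|M-\widetilde M\|_1\ge c\,m^{-\frac{2r}{(r+1)k}},\qquad c=c(M,r,B)>0 .$$

We need the following count, which is used again in §6.

**Lemma 1.** *Let $G\subset[0,1]^k$ be measurable and let $\mathscr P_1,\dots,\mathscr P_r$ be partitions with at most $n$ cells each. Suppose that each cell of each $\mathscr P_i$ meets $G$ in a set of diameter at most $\delta$. Suppose also that each cell of their common refinement meets $G$ in a set of diameter at most $\gamma$. Then*
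$$n\ge2^{-k}|G|\,\delta^{-k(1-1/r)}\gamma^{-k/r}.$$

*Proof.* Tile space by half-open cubes $F$ of side $\delta$. Let $n_i(F)$ count the cells of $\mathscr P_i$ that meet $G\cap F$. Then $\sum_Fn_i(F)\le2^kn$. The measure $|G\cap F|$ is at most $\delta^k$ and also at most $\gamma^k\prod_in_i(F)$. Therefore
$$|G\cap F|\le\delta^{k(1-1/r)}\gamma^{k/r}\prod_in_i(F)^{1/r}\le\delta^{k(1-1/r)}\gamma^{k/r}\,\frac1r\sum_in_i(F).$$
Sum over $F$. □

*Proof of Theorem 1.* Let the nondegenerate axis be the first, and let $\varepsilon>0$ satisfy $\|M-\widetilde M\|_1\le\varepsilon$.

At most $m$ functions from tree $i$ of that axis occur in $\widetilde M$. The subfolders on which they are built number at most $Bm$, and any two are nested or disjoint. They therefore generate a partition $\mathscr P_i$ with at most $Bm+1$ cells. Let $E_i$ denote $E_{\mathscr P_i}$ acting on the first variable.

If $i_1=i$, every function retained from $\Psi^{\mathbf i}$ lies in the range of $E_i$. By Bessel's inequality, $\sum_\psi\lambda_{\mathbf i,\psi}\langle M,\psi\rangle^2\le\|E_iM\|_2^2$. Averaging over $\mathbf i$ gives
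$$\frac1r\sum_{i=1}^r\|M-E_iM\|_2^2\le\langle M-\widetilde M,M\rangle\le\varepsilon\|M\|_\infty. \tag{1}$$

By Markov's inequality there is a set $G\subset U$ with $|G|\ge|U|/2$ on which
$$\|M(x,\cdot)-\widetilde M(x,\cdot)\|_1\le C\varepsilon,\qquad \|M(x,\cdot)-E_iM(x,\cdot)\|_2\le C\sqrt{r\varepsilon}\quad\text{for all }i .$$
Now $E_iM(x,\cdot)$ is constant on the cells of $\mathscr P_i$, and $\widetilde M(x,\cdot)$ is constant on the cells of the common refinement. By nondegeneracy, Lemma 1 applies with $\delta=C\sqrt{r\varepsilon}$ and $\gamma=C\varepsilon$. It yields $Bm+1\ge c\,\varepsilon^{-k(r+1)/(2r)}$. □

**Remarks:**

1. By (1), some $i$ has $\|M-E_iM\|_2^2\le\varepsilon\|M\|_\infty$. Lemma 1 for that partition alone gives $\varepsilon\ge c\,m^{-2/k}$, with $c$ independent of $r$. Averaging can at most double the exponent.
2. If the cells of every $\mathscr P_i$ have diameter $O(m^{-1/k})$, Lemma 1 gives $\varepsilon\ge c\,m^{-1/k}$ for fixed $r$. A better exponent requires folders that are more widely spread.

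## 4 Three or more trees attain the bound

### 4.1 An approximation theorem

Suppose that all derivatives of $M$ of order at most two in each axis separately are continuous. Let $\|M\|_{\rm mix}$ be the largest of their supremum norms, including that of $M$ itself.

**Theorem 2.** *Fix the axes, $r\ge3$, $1\le q<\infty$ and $\zeta>0$. There is a constant $C$ with the following property. For every $m\ge r^d$ there are $r$ balanced binary trees on each axis and a block truncation $\mathscr A$ of size at most $m$ such that, for all $M$ as above,*
$$\|M-\mathscr AM\|_q\le C\,m^{-\frac{2r}{(r+1)k}+\zeta}\,\|M\|_{\rm mix}.$$

The trees depend on $m$ but not on $M$. The key fact is the following, in which $x$ also denotes the identity function on $[0,1]$.

**Proposition 1.** *Fix $r\ge3$, $S\ge1$ and $1\le q<\infty$. Let $W$ be a sufficiently large even integer and put $Q=W^{(r+3)S}$. Then $[0,1]$ can be divided into intervals, called atoms, of length between $Q^{-C}$ and $CQ^{-2S}$, in such a way that the following holds. For $i=1,\dots,r$ there are partitions $\mathscr P^i_1\prec\dots\prec\mathscr P^i_S$ into unions of atoms such that, for every $1\le s\le S$:*

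1. *$\#\mathscr P^i_s\le CQ^{s(1+1/r)+2}$;*
2. *each cell of $\mathscr P^i_s$ has diameter at most $CQ^{1-s}$;*
3. *$\big\|x-\frac1r\sum_iE_{\mathscr P^i_s}x\big\|_q\le CQ^{2-2s}$.*

Here and through §5, constants may depend on $r,S,q$ and the dimensions, but not on $W$. We derive the theorem first and prove the proposition afterwards.

### 4.2 Proof of Theorem 2

**Balanced trees.** On a cube $X[\alpha]$, take Cartesian powers of the atoms and of the partitions $\mathscr P^i_s$. Let level $0$ be the trivial partition.

A *share* of a cell is a subset that contains the same positive fraction of each atom of that cell. Its centroid is within $CQ^{-2S}$ of the centroid of the cell. A share of a level $s$ cell is a union of shares of level $s+1$ cells. We call these its pieces; each has relative measure at least $Q^{-C}$.

Starting from such a share, split every folder $F$ that has at least two pieces as follows.

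- If no piece exceeds $\frac23|F|$, group the pieces into two subfolders of measure between $\frac13|F|$ and $\frac23|F|$.
- Otherwise, remove from the largest piece a share of measure $\frac13|F|$ and make it a leaf.

In the second case, what remains of the largest piece still exceeds all the others together. Hence every folder that is split has relative measure at least $Q^{-C}$. The process therefore stops at depth $O(\log Q)$, and each piece yields $O(\log Q)$ leaves, all of them shares.

Doing this for $s=0,\dots,S-1$ produces, for each $i$, a balanced binary tree with nested cuts. The cut of level $s$ consists of shares of level $s$ cells and has at most
$$C(\log Q)^s\,Q^{k(s(1+1/r)+2)} \tag{2}$$
folders. Let $E^i_s$ be its projection and put $\bar E_s=\frac1r\sum_iE^i_s$.

**One axis.** Expand $f\in C^2$ about $x$. The linear term contributes to $\bar E_sf(x)-f(x)$ the product of $\nabla f(x)$ with the difference between $x$ and the mean of the $r$ centroids. This is controlled by property 3. The remainder is controlled by property 2. Thus
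$$|f(x)-\bar E_sf(x)|\le e_s(x)\|f\|_{C^2},\qquad\|e_s\|_q\le CQ^{2-2s},$$
with $e_s$ independent of $f$. For $s=0$ this is trivial.

Put $\Delta_0=\bar E_0$, $\Delta_s=\bar E_s-\bar E_{s-1}$ for $1\le s\le S$, and $\Delta_{S+1}=I-\bar E_S$. Then
$$|\Delta_sf(x)|\le g_s(x)\|f\|_{C^2},\qquad\|g_s\|_q\le CQ^{4-2s}. \tag{3}$$

**The product.** Each functional $f\mapsto\Delta_sf(x)$ is a finite measure, so it commutes with differentiation in the other axes. Applying (3) one axis at a time gives
$$|(\Delta_{s_1}\otimes\dots\otimes\Delta_{s_d})M(x_1,\dots,x_d)|\le\|M\|_{\rm mix}\prod_\alpha g_{s_\alpha}(x_\alpha).$$

Take $D=\{\mathbf s:\sum_\alpha s_\alpha\le S\}$. The projection belonging to $\mathbf i$ is $\sum_{\mathbf s\in D}\bigotimes_\alpha(E^{i_\alpha}_{s_\alpha}-E^{i_\alpha}_{s_\alpha-1})$, with $E_{-1}^i=0$. Its average over $\mathbf i$ is $\mathscr A=\sum_{\mathbf s\in D}\bigotimes_\alpha\Delta_{s_\alpha}$. Since $\sum_{s=0}^{S+1}\Delta_s=I$,
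$$\|M-\mathscr AM\|_q\le CQ^{4d-2S}\|M\|_{\rm mix}.$$
By (2), the size is at most $CQ^{kS(1+1/r)+2kd+1}$.

The ratio $(2S-4d)/(kS(1+1/r)+2kd+1)$ tends to $\frac{2r}{(r+1)k}$ as $S\to\infty$. Fix $S$ so that it is within $\zeta$ of this limit. Then take the largest even $W$ for which the size bound is at most $m$. Consecutive values of $Q$ have bounded ratio, so the theorem follows for large $m$. For the remaining $m$, keep only the constant functions. □

## 5 Cancellation at all scales

We now prove Proposition 1. A point is written in base $Q$, and its digits are dealt in rotation to the $r$ trees. At level $s$, a tree knows the position to about $s$ digits, together with its own digits among the next $s$. We want the centroid of its folder to count those digits $r$ times, so that the average of the centroids counts every digit once. To arrange this we use redundant digits, add shifts that sum to zero over the trees, and weight the resulting strings suitably.

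### 5.1 A lattice of digit strings

Put $T=2S$, $\delta_t=Q^{-t}$ and $\sigma_t=W\delta_t$. Let $o(t)\in\{1,\dots,r\}$ be the residue of $t$ modulo $r$. We say that tree $o(t)$ *owns* the index $t$, for $1\le t\le T$.

Let $H$ be the real vector space of strings
$$\omega=(h_0,\dots,h_T;\ z(1),\dots,z(S)),\qquad z(s)\in\mathbb R^r,\quad\sum_iz_i(s)=0,$$
and let $N=\dim H$. Let $\Lambda\subset H$ be the lattice defined by $h_t\in\delta_t\mathbb Z$ and $z(s)\in\delta_s\mathbb Z^r$. Let $\mathbf 1\in\Lambda$ have all $h_t=1$ and all $z(s)=0$.

Define linear forms
$$\theta=h_T,\qquad b_t=h_t-h_{t-1},\qquad\tau_t=h_t-\theta .$$
Thus $\theta$ is the position and the $b_t$ are its digits. For $1\le s\le S$ define
$$c_i(s)=h_s+z_i(s)+r\sum_{t>s,\ o(t)=i}b_t,\qquad u_i(s)=c_i(s)-\theta .$$
The $c_i(s)$ are the intended centroids. They satisfy
$$\sum_{i=1}^ru_i(s)=0. \tag{4}$$

Set $u_i(s)=0$ for $s=0$ and for $s>S$. For $1\le s\le S$ put $w_i(s)=u_i(s)-u_i(s+1)$. For $0\le t<T$ put
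$$\eta_t=\tau_t-\Big(1-\frac1r\Big)\Big[u_{o(t)}(t)-u_{o(t+2)}(t)+u_{o(t+1)}(t+1)-u_{o(t+2)}(t+1)\Big].$$
We give $H$ the seminorm
$$\|\omega\|^2=\sum_{s=1}^S\sum_{i=1}^r\frac{w_i(s)^2}{\sigma_s^2}+\sum_{t=0}^{T-1}\frac{\eta_t^2}{\sigma_t^2}.$$

Consider the three lists of forms
$$\Big(\frac{b_t}{\delta_{t-1}},\frac{z_i(s)}{\delta_s}\Big),\qquad\Big(\frac{\tau_t}{\delta_t},\frac{u_i(s)}{\delta_s}\Big),\qquad\Big(\frac{\eta_t}{\delta_t},\frac{w_i(s)}{\delta_s}\Big).$$
Each can be expressed through each of the others with bounded coefficients. This follows from the definitions and the identities
$$\tau_t=-\sum_{t'>t}b_{t'},\qquad u_i(s)=z_i(s)+\sum_{t>s}(r\,1_{o(t)=i}-1)b_t=\sum_{s'\ge s}w_i(s').$$
Consequently
$$\|\omega\|\asymp\frac1W\Big(\max_t\frac{|b_t|}{\delta_{t-1}}+\max_{i,s}\frac{|z_i(s)|}{\delta_s}\Big),\qquad|u_i(s)|\le C\sigma_s\|\omega\|. \tag{5}$$
In particular the seminorm vanishes exactly on $\mathbb R\mathbf 1$. The forms $\eta_t$ and the zero-sum vectors $w(s)$ are coordinates on $H/\mathbb R\mathbf 1$.

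### 5.2 The information held by one tree

The *record* of tree $i$ at level $s$ is the list of forms
$$h_{s'}+z_i(s')\ \ (1\le s'\le s),\qquad h_t\ \ (t\le s\text{ owned by }i),\qquad b_t\ \ (t\text{ owned by }i).$$
Replacing $h_{s'}+z_i(s')$ by $c_i(s')$ does not change its span. Let $K=K(i,s)$ be the subspace on which the record vanishes. Since $\mathbf 1\notin K$, the seminorm is a Euclidean norm on $K$.

**Lemma 2.** *There is a linear reflection of $H$ that preserves the seminorm, maps every coset of $K$ to itself, and changes the sign of $u_i(s)$.*

*Proof.* Give the forms that vanish on $\mathbf 1$ the dual inner product. The $\eta_t$ are orthogonal to every $w_j(s')$, and
$$\langle w_j(s'),w_l(s'')\rangle=\sigma_{s'}^2\,1_{s'=s''}\Big(1_{j=l}-\frac1r\Big).$$
Thus, for $j\ne l$, the form $w_j(s')-w_l(s')$ has inner product $\sigma_{s'}^2$ with $w_j(s')$. It is orthogonal to $w_p(s')$ when $p\notin\{j,l\}$.

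Since $r\ge3$, the indices $o(t),o(t+1),o(t+2)$ are distinct. This is the only place where we need a third tree. If $i$ owns $t$, the definitions of $\eta_t$ and $\eta_{t-1}$ give
$$\langle\tau_t,w_i(s')\rangle=\langle\tau_{t-1},w_i(s')\rangle=\Big(1-\frac1r\Big)\sigma_{s'}^2\,1_{s'\ge t}=\langle u_i(t),w_i(s')\rangle .$$
For $t=T$ all four expressions are zero. Hence $b_t=\tau_t-\tau_{t-1}$ and $\tau_t-u_i(t)$ are orthogonal to every $w_i(s')$.

It follows that $u_i(s)=\sum_{s'\ge s}w_i(s')$ is orthogonal to each of the following:

- the digits $b_t$ owned by $i$;
- the forms $h_t-c_i(t)=\tau_t-u_i(t)$, for owned $t\le s$;
- the forms $c_i(s')-c_i(s'+1)=w_i(s')$, for $s'<s$.

Let $v\in H$ represent $u_i(s)$ with respect to the seminorm. The listed forms vanish at $v$. By adding a multiple of $\mathbf 1$ to $v$, we may assume that $c_i(s)$ vanishes there too. Then $v\in K$, and
$$\omega\mapsto\omega-\frac{2u_i(s)(\omega)}{\|v\|^2}\,v$$
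is the required reflection. □

**Lemma 3.** *Each space $K(i,s)$, and also the space $K_0=\{\theta=0\}$, is spanned by vectors of $\Lambda$ of norm at most $C/W$.*

*Proof.* Write $e_j$ for the coordinate vectors of $\mathbb R^r$. The part of $K(i,s)$ with $h=0$ is spanned by vectors with one nonzero block $z(s')=\delta_{s'}(e_j-e_l)$, where $j,l\ne i$ if $s'\le s$.

Divide $\{0,\dots,T\}$ into the pairs $\{t-1,t\}$ with $t$ owned by $i$, and the remaining singletons. The conditions on $h$ are that it be constant on every pair and zero on the pairs with $t\le s$. Such $h$ are spanned by two families:

- $\delta_t1_{\{t\}}$, for singletons $t$;
- $\delta_{t-1}1_{\{t-1,\dots,T\}}$, for owned $t>s$.

Complete each of these to a vector of $\Lambda\cap K$ by setting $z(s')=h_{s'}(e_j-e_i)$ for $s'\le s$, with some $j\ne i$, and $z(s')=0$ for $s'>s$. All the vectors so obtained satisfy $|b_t|\le\delta_{t-1}$ and $|z_l(s')|\le\delta_{s'}$ for all indices. By (5), their norms are at most $C/W$.

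For $K_0$, use the vectors with $h=\delta_t1_{\{t\}}$, $t<T$, and $z=0$. Add the vectors with $h=0$ and one nonzero block $\delta_{s'}(e_j-e_l)$. □

### 5.3 Weights

Fix an integer $A>N$, depending only on $r,S,q$, such that $(QW)^{2N}W^{-A}\le Q^{-2Sq}$. Put
$$\rho(\omega)=(1-\|\omega\|^2)_+^{A+1},\qquad\Omega=\{\omega\in\Lambda:\|\omega\|<1\}/\mathbb Z\mathbf 1 .$$
By (5), on $\Omega$ each digit takes at most $CQW$ values and each $z_i(s)$ at most $CW$ values. So $\#\Omega\le C(QW)^N$. On $\Lambda$ the number $\|\omega\|^2$ is an integer multiple of $(rWQ^T)^{-2}$. Hence $\rho\ge Q^{-C}$ on $\Omega$.

Translation by $\mathbf 1$ permutes the level sets of a record, and no nonzero multiple of it fixes one. The level sets therefore induce a partition $\mathscr R^i_s$ of $\Omega$. A sum weighted by $\rho$ over one of its cells is a sum over one coset of $\Lambda\cap K(i,s)$.

Finally, let $Z_j$ be the sum of $\rho$ over the strings of $\Omega$ with $\theta\equiv j\delta_T\pmod 1$. Note that $Z_0\ge\rho(0)=1$.

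**Lemma 4.** *We have $Z_j/Z_0=1+O(\delta_T)$ for every $j$. Moreover, for all $i$ and $s$,*
$$\sum_{R\in\mathscr R^i_s}\Big|\sum_{\omega\in R}\rho(\omega)\,u_i(s)(\omega)\Big|\le CQ^{-2Sq}. \tag{6}$$

*Proof.* Let $K$ be one of the spaces in Lemma 3 and let $\Gamma=\Lambda\cap K$. A nonzero vector of the dual lattice has nonzero integer pairing with one of the short spanning vectors. So the dual lattice is $cW$-separated.

Let $F$ be a function on a coset $\omega+K$, with support of diameter at most $2$ and bounded $C^A$ norm. Its Fourier transform is $O(|\xi|^{-A})$. Poisson summation gives
$$\operatorname{covol}(\Gamma)\sum_{\omega+\Gamma}F=\int_{\omega+K}F+O(W^{-A}). \tag{7}$$

First take $K=K_0$ and $F=\rho$. Since $\rho$ is invariant under $\mathbb R\mathbf 1$, the integral is the same on every coset. It is a positive constant depending only on $N$ and $A$. This proves the first claim.

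Next take $K=K(i,s)$ and $F=\rho\,u_i(s)$. Its $C^A$ norm is bounded by (5), since $\sigma_s\le1$. The integral in (7) vanishes by Lemma 2. By (5), nonzero vectors of $\Gamma$ have norm at least $c/(QW)$, so $\operatorname{covol}(\Gamma)\ge c(QW)^{-N}$. Each inner sum in (6) is thus $O((QW)^NW^{-A})$. There are at most $C(QW)^N$ of them, and (6) follows from the choice of $A$. □

### 5.4 Proof of Proposition 1

**Atoms.** The position $\theta$ lives on the circle $\mathbb R/\mathbb Z$. We transfer it to $[0,1]$ by $\kappa(\theta)=\sin^2\pi\theta$, which avoids boundary effects.

Since $Q$ is even, the images under $\kappa$ of the arcs $[j\delta_T,(j+1)\delta_T]$ tile $[0,1]$, each image occurring twice. Give one half $J_j$ of the image to each of its two arcs. Divide $J_j$ into intervals $J_\omega$, one for each $\omega\in\Omega$ with $\theta\equiv j\delta_T$, of lengths
$$|J_\omega|=|J_j|\,\rho(\omega)/Z_j .$$
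These are the atoms. Their lengths are as required, because $c\delta_T^2\le|J_j|\le C\delta_T$.

Every function on $\Omega$ is now a function on $[0,1]$, and
$$x=\kappa(\theta)+O(\delta_T). \tag{8}$$

**Partitions.** Delete from the record of tree $i$ at level $s$ the digits $b_t$ with $t>2s$. Let $\mathscr P^i_s$ be the partition induced by this shorter record. The shorter records grow with $s$, so the partitions are nested. Also $\mathscr P^i_s\prec\mathscr R^i_s$.

Choose representatives with $h_0=0$. A cell of $\mathscr P^i_s$ is then determined by $b_1,\dots,b_s$, by $z(1),\dots,z(s)$, and by at most $s/r+1$ further digits. Hence
$$\#\mathscr P^i_s\le C(QW)^{s+s/r+1}W^{rs}\le CQ^{s(1+1/r)+2},$$
which is property 1.

The deleted digits are $O(W\delta_{2s})=O(\sigma_s^2)$. So $\kappa(c_i(s))$ varies by $O(\sigma_s^2)$ on a cell of $\mathscr P^i_s$. By (5) and (8), $x=\kappa(c_i(s))+O(\sigma_s)$. Since $\sigma_s\le Q^{1-s}$, property 2 follows.

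**Centroids.** Fix a cell $R\in\mathscr R^i_s$ and lift it to a coset. Write $c$ for the constant value of $c_i(s)$ there, and abbreviate $u=u_i(s)$ and $\sigma=\sigma_s$. Put
$$\beta(R)=\frac{\sum_R\rho u}{\sum_R\rho}.$$
As a function on $[0,1]$, $\beta$ is bounded. Since $|J_\omega|\le2\rho(\omega)$, inequality (6) gives $\|\beta\|_1\le CQ^{-2Sq}$. Therefore $\|\beta\|_q\le CQ^{-2S}\le C\sigma^2$.

On $R$ we have $\theta=c-u$ with $|u|\le C\sigma$, and $\delta_T\le\sigma^2$. So (8) gives
$$x=\kappa(c)-\kappa'(c)u+O(\sigma^2).$$
By Lemma 4 and the mean value theorem, the lengths of the atoms of $R$ are proportional to $\rho(\omega)\big(|\kappa'(c)|+O(\sigma)\big)$. Let $C_1$ be a sufficiently large constant.

- If $|\kappa'(c)|\le C_1\sigma$, then $\kappa'(c)u=O(\sigma^2)$ pointwise.
- Otherwise the Lebesgue mean of $u$ over $R$ is $O\big(|\beta(R)|+\sigma^2/|\kappa'(c)|\big)$.

In both cases the centroid of $R$ is $\kappa(c)+O(\sigma^2+|\beta(R)|)$.

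Now apply $E_{\mathscr P^i_s}$. It is a contraction on $L_q$, and it changes $\kappa(c_i(s))$ by $O(\sigma_s^2)$. Thus
$$\big\|E_{\mathscr P^i_s}x-\kappa(c_i(s))\big\|_q\le C\sigma_s^2 .$$
Finally, by (4) and (8),
$$\frac1r\sum_i\kappa(c_i(s))=\kappa(\theta)+\frac{\kappa'(\theta)}r\sum_iu_i(s)+O(\sigma_s^2)=x+O(\sigma_s^2).$$
This is property 3. □

## 6 Two trees do not attain the bound

For $r=2$ and $k=1$, Theorem 1 leaves room for the exponent $4/3$. We now show that the hypothesis $r\ge3$ in Theorem 2 cannot be weakened to $r\ge2$.

**Theorem 3.** *Let $\mathscr A$ be a block truncation of size $m$ on $[0,1]\times[0,1]$, built from any two row trees and any two column trees. Then, with an absolute constant $c>0$,*
$$\max_{M\in\{x,\ xy,\ xy^2\}}\|M-\mathscr AM\|_2\ge c\,m^{-37/28}.$$

Note that $\frac{37}{28}=\frac43-\frac1{84}$. The proof relies on two key inequalities. The first relates two scales of the same pair of trees.

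**Lemma 5.** *Let $\mathscr P_1,\mathscr P_2$ be partitions of $[0,1]$ with at most $m$ cells each. Let $f_i\in V(\mathscr P_i)$ take at most $n$ values each. If*
$$\big\|x-\tfrac12(E_{\mathscr P_1}x+E_{\mathscr P_2}x)\big\|_1\le\varepsilon,\qquad\|x-f_1-f_2\|_2\le\varepsilon_0,$$
*then $m^2\varepsilon\,(\varepsilon_0+n\varepsilon)\ge c$.*

The second expresses the curvature of the parabola.

**Lemma 6.** *Let $\mathscr Q_1,\mathscr Q_2$ be partitions of $[0,1]$ with at most $n$ cells each. Then one of the functions $y$, $y^2$ has $L_2$ distance at least $c\,n^{-9/5}$ from $V(\mathscr Q_1)+V(\mathscr Q_2)$.*

*Proof of Theorem 3.* Let $\varepsilon$ be the maximum in the statement. Let $\mathscr P_i$ be the cut of row tree $i$ at the highest row level occurring in $D$. It has at most $m$ cells.

Each retained space using row tree $i$ lies between $V(\mathscr P_i)\otimes1$ and $V(\mathscr P_i)\otimes L_2$. So $\mathscr A$ maps the kernel $x$ to $\frac12(E_{\mathscr P_1}x+E_{\mathscr P_2}x)$. This gives the first hypothesis of Lemma 5.

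Put $n=m^{9/14}$. In each row chain, up to $\mathscr P_i$, take the finest cut with at most $n$ cells. Let $V$ be the sum of the two corresponding spaces. Define $V'$ in the same way from the finest column cuts with at most $m/n$ cells.

Each block in Definition 2 has dimension at most $m$. Therefore either its row cut has at most $n$ cells or its column cut has at most $m/n$ cells. The range of $\mathscr A$ is thus orthogonal to $V^\perp\otimes V'^\perp$, and
$$\operatorname{dist}(x,V)\cdot\operatorname{dist}(g,V')\le\varepsilon\qquad\text{for }g=y\text{ and }g=y^2 .$$
By Lemma 6, $\operatorname{dist}(x,V)\le C\varepsilon(m/n)^{9/5}=Cn\varepsilon$. Lemma 5 with $\varepsilon_0=Cn\varepsilon$ now gives $m^2n\varepsilon^2\ge c$, which is the assertion. □

*Proof of Lemma 5.* Put $v_i=x-E_{\mathscr P_i}x$ and $e=x-f_1-f_2$. Divide the real line into half-open bins of length $\varepsilon_0$, and call a bin occupied if it contains a value of $f_1$. Let $\varphi(x)$ be the number of occupied bins strictly to the left of the bin of $f_1(x)$.

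Then $0\le\varphi\le n$ and $\varphi\in V(\mathscr P_1)$. So $\langle v_1,\varphi\rangle=0$, and
$$\langle v_2,\varphi\rangle=\langle v_1+v_2,\varphi\rangle\le2n\varepsilon .$$

Choose $x$ uniformly, and then $x'$ uniformly in the $\mathscr P_2$-cell of $x$. In this proof write $\Delta g=g(x)-g(x')$. We have
$$\mathbb E[\Delta x\,\Delta\varphi]=2\langle v_2,\varphi\rangle\le4n\varepsilon,\qquad\Delta x=\Delta f_1+\Delta e .$$
Let $L=|\Delta e|+\varepsilon_0$, so that $\mathbb EL^2\le9\varepsilon_0^2$. There are two cases.

- If $|\Delta x|\ge L$, then $\Delta f_1$ has the sign of $\Delta x$ and modulus at least $\varepsilon_0$. Hence $\Delta x\,\Delta\varphi\ge|\Delta x|$.
- If $|\Delta x|<L$, then $|\Delta\varphi|\le|\Delta f_1|/\varepsilon_0+1\le2L/\varepsilon_0$.

In both cases $|\Delta x|\le\Delta x\,\Delta\varphi+3L^2/\varepsilon_0$. Taking expectations,
$$\|v_2\|_1\le\mathbb E|\Delta x|\le4n\varepsilon+27\varepsilon_0 .$$
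By symmetry the same bound holds for $v_1$.

By Markov's inequality there is a set $G$ of measure at least $1/2$ on which $|v_1|,|v_2|\le C(\varepsilon_0+n\varepsilon)$ and $|v_1+v_2|\le C\varepsilon$. Apply Lemma 1 with $k=1$, $r=2$, $\delta=C(\varepsilon_0+n\varepsilon)$ and $\gamma=C\varepsilon$. □

*Proof of Lemma 6.* Let $\gamma>0$ be the larger of the two distances. On a set $G$ of measure at least $1/2$, both best approximations have pointwise error at most $2\gamma$. Choose a maximal $5\gamma$-separated set $Y\subset G$ and put $\nu=\#Y$. Then $\nu\ge1/(20\gamma)$, so it suffices to show $\nu\le Cn^{9/5}$. We may assume $\nu>n$, and then $\gamma\le1/\nu$.

Regard each $y\in Y$ as an edge joining its $\mathscr Q_1$-cell to its $\mathscr Q_2$-cell. Two points of $G$ with the same pair of cells differ by at most $4\gamma$, so this bipartite graph is simple. Its biadjacency matrix has operator norm at least $\nu/n$. It therefore has at least $(\nu/n)^4$ closed walks $(y_1,y_2,y_3,y_4)$ of four edges.

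Along such a walk, the alternating sum of any function in $V(\mathscr Q_1)+V(\mathscr Q_2)$ vanishes. Hence
$$|y_1-y_2+y_3-y_4|\le8\gamma,\qquad|y_1^2-y_2^2+y_3^2-y_4^2|\le8\gamma .$$
Substituting $y_3=y_2+y_4-y_1+O(\gamma)$ into the second inequality gives
$$|y_2-y_1|\,|y_4-y_1|\le C\gamma .$$

Put $h=\sqrt{n/\nu}$, so that $\gamma\le h\le1$. We count the walks in two classes.

- Suppose both factors are at most $h$. Then $|y_3-y_1|\le10h$. Two opposite edges determine the walk up to orientation, so there are at most $C\nu h/\gamma\le C\nu^2h$ such walks.
- Suppose one factor exceeds $h$, say the first. Then $|y_4-y_1|\le C\gamma/h$. There are $\nu$ choices of $y_1$, at most $2n$ of $y_2$, and at most $C/h$ of $y_4$. These determine $y_3$.

Thus $(\nu/n)^4\le C(\nu^2h+\nu n/h)\le C\nu^{3/2}n^{1/2}$, which gives $\nu\le Cn^{9/5}$. □

## 7 Conclusion

For smooth nondegenerate kernels and trees of bounded branching, the scope of the averaging step of [4] can be summarized as follows.

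1. With $r\ge3$ trees per axis, the best compression exponent is $\frac{2r}{r+1}$ times that of a single tree, for any fixed number of axes (§§3–5).
2. No number of trees gives more than a factor of two (§3).
3. Block truncations that do not depend on the kernel approach the optimal exponent for $r\ge3$. For $r=2$, on the unit square in $L_2$, they fall strictly short of the same formula (§6).

We have not determined the exact exponent for $r=2$, and Theorem 3 does not cover schemes adapted to a single kernel. The results are asymptotic, and they count coefficients without counting the storage of the trees. Our trees are also built from coordinates on the axes. Whether a procedure that sees only the entries of a scrambled matrix can find equally good trees remains open.

## References

1. Ankenman, J., Leeb, W.: Mixed Hölder matrix discovery via wavelet shrinkage and Calderón–Zygmund decompositions. Appl. Comput. Harmon. Anal. **45**(3), 551–596 (2018)
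2. Arlot, S., Genuer, R.: Analysis of purely random forests bias. arXiv:1407.3939 (2014)
3. Coifman, R.R., Donoho, D.L.: Translation-invariant de-noising. In: Antoniadis, A., Oppenheim, G. (eds.) Wavelets and Statistics, pp. 125–150. Springer, New York (1995)
4. Coifman, R.R., Gavish, M.: Harmonic analysis of digital data bases. In: Cohen, J., Zayed, A.I. (eds.) Wavelets and Multiscale Analysis, pp. 161–197. Birkhäuser, Boston (2011)
5. de Dinechin, F., Tisserand, A.: Multipartite table methods. IEEE Trans. Comput. **54**(3), 319–330 (2005)
6. Equitz, W.H.R., Cover, T.M.: Successive refinement of information. IEEE Trans. Inform. Theory **37**(2), 269–275 (1991)
7. Gavish, M., Coifman, R.R.: Sampling, denoising and compression of matrices by coherent matrix organization. Appl. Comput. Harmon. Anal. **33**(3), 354–369 (2012)
8. Kővári, T., Sós, V.T., Turán, P.: On a problem of K. Zarankiewicz. Colloq. Math. **3**, 50–57 (1954)
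9. Marshall, N.F.: Approximating mixed Hölder functions using random samples. arXiv:1810.00823 (2018)
10. Micciancio, D., Regev, O.: Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput. **37**(1), 267–302 (2007)
11. Østergaard, J., Jensen, J., Heusdens, R.: $n$-channel entropy-constrained multiple-description lattice vector quantization. IEEE Trans. Inform. Theory **52**(5), 1956–1973 (2006)
12. Ozarow, L.: On a source-coding problem with two channels and three receivers. Bell Syst. Tech. J. **59**(10), 1909–1921 (1980)
13. Strömberg, J.O.: Computation with wavelets in higher dimensions. Documenta Mathematica, Extra Volume ICM 1998 (III), 523–532 (1998)
14. Vaishampayan, V.A.: Design of multiple description scalar quantizers. IEEE Trans. Inform. Theory **39**(3), 821–834 (1993)
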